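\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,comma]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{A short proof of the non-asymptotic determinant test for 2-dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Melnykova, Reynaud-Bouret and Samson constructed a test for the determinant of the diffusion coefficient of a 2-dimensional stochastic differential equation, and bounded both of its errors at a fixed sample size. Their proof uses the exact law of a Gaussian determinant, obtained from a chi-squared factorization and a Bessel density. We give a self-contained proof, with the same constants, in which a binomial expansion replaces this distribution theory. Because no density is needed, the result extends to every dimension, a case that these authors left open. We also find the best constant in the separability condition and correct the treatment of an unknown drift.
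\end{abstract}

\section{Introduction}

When a system such as a neuron is modeled by a multivariate diffusion, one has to decide whether noise acts in all directions, and how strongly. The determinant of the diffusion coefficient expresses this in a single number.

To be precise, let $X$ solve the $d$-dimensional stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dX_t=b_t\,dt+\Sigma\,dW_t,\qquad X_0=x_0,
\end{equation}
where $b$ is a locally integrable function of time, $\Sigma$ is a constant $d\times d$ matrix and $W$ is a standard Brownian motion. We observe $X_0,X_\Delta,\dots,X_{n\Delta}$. Write $D=\det\Sigma\Sigma^T$ and fix a reference value $D_0=\det\Sigma_0\Sigma_0^T>0$. The hypotheses are
\[
H_0: D=D_0\qquad\text{versus}\qquad H_1: D>D_0,
\]
and both errors must be bounded for the given $n$ and $\Delta$.

Determinants of increments were used by \citet{JLT} and \citet{JP} to study the rank of the volatility as $\Delta\to0$. For recent work on the rank with non-asymptotic critical values, see \citet{Steck}. The problem above was solved for $d=2$ by \citet{MRS}, hereafter MRS. Their main result (Theorem~2 there) gives an explicit critical value and an explicit separability condition. Its proof, the only one we know of, begins by identifying the law of each term of the statistic. A theorem from \citet{Girko} factors this term into chi-squared variables. A theorem of \citet{Wells} gives the density of the product through a Bessel function, which is then evaluated and integrated. Two tail inequalities finish the proof. MRS point to the loss of this explicit law as the obstacle in dimension $d>2$.

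Our main contribution is a proof that dispenses with the law. Only two moments of each term are needed. A $2\times2$ determinant with independent entries is a difference of two independent products, so these moments are $1+1$ and $9+6+9$. The two cited theorems, the Bessel function and the integrals are no longer required. What remains uses the binomial formula, Markov's inequality and Taylor's formula for the exponential.

The ingredients are classical. Moments of random determinants go back at least to \citet{NRR}; see \citet{Beck} for their history. The two tail inequalities are the ones MRS use, and we prove the exponential one by the same standard argument, in two lines. That inequality is due to \citet{PU} and was found again by \citet{Maurer}; see \citet{Pinelis}.

Our second contribution is a consequence of the first: the determinant test works in any dimension, with explicit constants.

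The whole proof of the main theorem is in Sections~\ref{sec:moments} and~\ref{sec:errors}, and it uses nothing that comes after it. Section~\ref{sec:unknown} deals with an unknown drift and Section~\ref{sec:d} with higher dimensions. A sharper constant is established in the Appendix.

\section{Determinant test for a two-dimensional SDE}\label{sec:2d}

Let $d=2$ and $n=2m$, and suppose that the drift is known. The matrix $\Sigma$ need not be diagonal. The centered increments are
\begin{equation}\label{eq:xi}
\dot\xi_k=\frac{1}{\sqrt\Delta}\Big(X_{k\Delta}-X_{(k-1)\Delta}-\int_{(k-1)\Delta}^{k\Delta}b_s\,ds\Big)=\Sigma g_k,\qquad k=1,\dots,n,
\end{equation}
where the $g_k=(W_{k\Delta}-W_{(k-1)\Delta})/\sqrt\Delta$ are independent standard Gaussian vectors. The test statistic is
\begin{equation}\label{eq:S}
\dot S=\frac1m\sum_{i=1}^m\big(\det[\dot\xi_{2i-1},\dot\xi_{2i}]\big)^2 .
\end{equation}

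\begin{remark}
In the definition printed by MRS, the squares are placed on the entries of the matrix. That expression changes sign when the two columns are exchanged, so it has mean zero. Their Proposition~5 and their proofs concern the squared determinant, as in \eqref{eq:S}.
\end{remark}

\subsection{Two moments of the test statistic}\label{sec:moments}

\begin{lemma}\label{lem:moments}
We have $\dot S=D\bar Y$, where $\bar Y$ is the average of $m$ independent copies of a variable $Y\ge0$ with $\E[Y]=2$ and $\E[Y^2]=24$.
\end{lemma}

\begin{proof}
The determinant is multiplicative, so by \eqref{eq:xi} the $i$-th term of \eqref{eq:S} equals $D(\det[g_{2i-1},g_{2i}])^2$. We can thus take $Y=(U-V)^2$, where $U$ and $V$ are independent and each is a product of two independent standard Gaussian variables. Both are centered, with second moment $1$ and fourth moment $3\cdot3=9$. In the expansions of $(U-V)^2$ and $(U-V)^4$, the terms containing a first power of $U$ or $V$ have mean zero. Hence
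\[
\E[Y]=1+1=2,\qquad \E[Y^2]=9+6+9=24.\qedhere
\]
\end{proof}

\subsection{Bounds on the Type I and Type II errors}\label{sec:errors}

\begin{theorem}[2-dimensional test; MRS, Theorem 2]\label{thm:main}
Fix $\alpha,\beta\in(0,1)$. Let $\dot\Upsilon$ be the test that rejects $H_0$ when
\[
\dot S\ge\dot z_\alpha:=2D_0\Big(1+\sqrt{\frac{10}{n\alpha}}\Big).
\]
Its Type I error is at most $\alpha$. Its Type II error is at most $\beta$ whenever $n>24\log(1/\beta)$ and
\begin{equation}\label{eq:sep}
D\ge D_0\,\frac{1+\sqrt{10/(n\alpha)}}{1-\sqrt{24\log(1/\beta)/n}}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Type I error.} By Lemma~\ref{lem:moments}, $\bar Y$ has mean $2$ and variance $20/m=40/n$. Chebyshev's inequality gives, for $t>0$,
\begin{equation}\label{eq:upper}
\P(\bar Y\ge2+t)\le\frac{40}{nt^2}.
\end{equation}
Take $t=\sqrt{40/(n\alpha)}$. Under $H_0$ the event in \eqref{eq:upper} is the rejection event, and the bound equals $\alpha$.

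\emph{Type II error.} Taylor's formula gives $e^{-u}\le1-u+u^2/2$ for $u\ge0$. So, for $\lambda>0$,
\[
\E[e^{-\lambda Y}]\le1-2\lambda+12\lambda^2\le e^{-2\lambda+12\lambda^2}.
\]
For $t>0$, apply Markov's inequality to $e^{-\lambda m\bar Y}$ with $\lambda=t/24$:
\begin{equation}\label{eq:lower}
\P(\bar Y\le2-t)\le\big(e^{\lambda(2-t)}\,\E[e^{-\lambda Y}]\big)^m\le e^{m(12\lambda^2-\lambda t)}=e^{-nt^2/96}.
\end{equation}
Take $t=\sqrt{96\log(1/\beta)/n}$, so that the bound equals $\beta$. The assumptions say that $t<2$ and $\dot z_\alpha\le D(2-t)$. Acceptance means $D\bar Y<\dot z_\alpha$, which therefore implies $\bar Y\le2-t$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Replacing $t$ by $t/D$ in \eqref{eq:upper} and \eqref{eq:lower} gives the two concentration bounds for $\dot S$ that form Theorem~1 of MRS. Their assumption $1-\beta\ge\alpha$ is not needed.
\item Normality enters only through moments. The same bounds hold if the coordinates of the $g_k$ are independent copies of any centered variable with variance $1$ and fourth moment at most $3$.
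\end{enumerate}
\end{remark}

\paragraph{Study of the constant in \eqref{eq:sep}}
One may ask how much is lost by using only two moments. The next result, proved in the Appendix, shows that the full law can only lower $24$ to $20$.

\begin{prop}\label{prop:sharp}
Theorem~\ref{thm:main} remains true when $24$ is replaced by $20$ in both places. No smaller constant is valid for all $n$ and $\beta$.
\end{prop}

\subsection{The case of an unknown drift}\label{sec:unknown}

Suppose now that $b_t=(\theta_1f_{t,1},\theta_2f_{t,2})^T$, with $f$ known and $\theta$ unknown. MRS estimate $\theta$ by least squares from the first $n_e$ increments, and use the estimate to center the remaining ones. Their Theorem~3 asserts that the critical value $\dot z_\alpha$, with $n-n_e$ in place of $n$, still gives level $\alpha$.

This assertion does not hold in the stated generality. Take $f\equiv(1,1)^T$, $\Sigma=\Sigma_0=I$ and $n_e=3$, which satisfies their assumption on $f$ with $C=1$. The increments centered by the estimate are $g_k-\bar g$, where $\bar g=(g_1+g_2+g_3)/3$. We have
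\[
\det[u-\bar g,v-\bar g]=\det[u,v]-\det[u,\bar g]-\det[\bar g,v].
\]
Given $\bar g$, when $u$ and $v$ are two of the later $g_k$, the three terms are centered and uncorrelated. The squared determinants are thus conditionally independent and identically distributed, with mean $2+2\|\bar g\|^2$. As $n\to\infty$, their average tends almost surely to this value, which exceeds $2$, while the critical value tends to $2$. The Type I error therefore tends to $1$.

A remedy is to project the drift out, as MRS do in dimension one. This is the method of error contrasts \citep{PT}. Let $\xi$ and $F$ be the $2\times n$ matrices whose $k$-th columns are $\Delta^{-1/2}(X_{k\Delta}-X_{(k-1)\Delta})$ and $\Delta^{-1/2}\int_{(k-1)\Delta}^{k\Delta}f_s\,ds$. Since $F$ has rank at most $2$, there is a deterministic $n\times(n-2)$ matrix $Q$ with orthonormal columns such that $FQ=0$.

\begin{prop}[2-dimensional test with unknown drift]
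Let $n\ge4$ be even. If the $\dot\xi_k$ are replaced by the columns of $\xi Q$, then Theorem~\ref{thm:main} holds for every $\theta$, with $n-2$ in place of $n$.
\end{prop}

\begin{proof}
Let $G=[g_1,\dots,g_n]$. Then $\xi=\operatorname{diag}(\theta)F+\Sigma G$, so $\xi Q=\Sigma GQ$. Since $Q^TQ=I$, the entries of $GQ$ are independent standard Gaussian variables. The columns of $\xi Q$ thus have the form $\Sigma g_k$ of \eqref{eq:xi}, which is all that the proof of Theorem~\ref{thm:main} uses.
\end{proof}

\section{Determinant test in dimension $d\ge2$}\label{sec:d}

Consider \eqref{eq:sde} with a known drift in any dimension $d$, with $n\ge d$. Define $\dot\xi_k$ by \eqref{eq:xi}, and set
\[
m=\lfloor n/d\rfloor,\qquad \kappa=\frac{(d+1)(d+2)}2,\qquad
\dot S=\frac1m\sum_{i=1}^m\big(\det[\dot\xi_{(i-1)d+1},\dots,\dot\xi_{id}]\big)^2 .
\]

\begin{theorem}[$d$-dimensional test]\label{thm:d}
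Fix $\alpha,\beta\in(0,1)$. The test that rejects $H_0$ when
\[
\dot S\ge d!\,D_0\Big(1+\sqrt{\frac{\kappa-1}{m\alpha}}\Big)
\]
has Type I error at most $\alpha$. Its Type II error is at most $\beta$ whenever $m>2\kappa\log(1/\beta)$ and
\[
D\ge D_0\,\frac{1+\sqrt{(\kappa-1)/(m\alpha)}}{1-\sqrt{2\kappa\log(1/\beta)/m}}.
\]
\end{theorem}

\begin{proof}
As before, $\dot S=d!\,D\bar Z$, where $\bar Z$ is the average of $m$ independent copies of $Z=(\det[g_1,\dots,g_d])^2/d!$. We compute two moments by the classical orthogonalization argument \citep{Bartlett}. The volume $|\det[g_1,\dots,g_d]|$ is the product of the distances $h_k$ from $g_k$ to the span of $g_1,\dots,g_{k-1}$. Given these vectors, $h_k^2$ is a sum of $j=d-k+1$ squared independent standard Gaussian variables, so it has mean $j$ and second moment $j(j+2)$. Successive conditioning gives
\[
\E[Z]=1,\qquad \E[Z^2]=\prod_{j=1}^d\frac{j+2}{j}=\kappa .
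\]
The computations \eqref{eq:upper} and \eqref{eq:lower}, now with $\lambda=t/\kappa$, read
\[
\P(\bar Z\ge1+t)\le\frac{\kappa-1}{mt^2},\qquad
\P(\bar Z\le1-t)\le e^{m(\kappa\lambda^2/2-\lambda t)}=e^{-mt^2/(2\kappa)}.
\]
Take $t=\sqrt{(\kappa-1)/(m\alpha)}$ in the first bound and $t=\sqrt{2\kappa\log(1/\beta)/m}$ in the second.
\end{proof}

For $d=2$ we have $\kappa=6$, and Theorem~\ref{thm:d} reduces to Theorem~\ref{thm:main}.

\section{Conclusions}

The guarantees of the determinant test depend only on the fact that the statistic is an average of independent nonnegative variables with two known moments. In dimension 2 these moments come from the binomial formula, and the theorem of MRS follows with its original constants. In any fixed dimension, the same reasoning gives a separation of order $n^{-1/2}$.

We have kept the critical value of MRS, which comes from Chebyshev's inequality and is conservative. We have not considered drifts that depend on the process itself, for which \eqref{eq:xi} cannot be computed from discrete observations.

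\appendix
\section{Appendix}

\paragraph{Proof of the sharp constant}
This is the only place where the law of $Y$ is used. Its derivation below is classical \citep[see][]{KKP}. The integration by parts is a case of the Stein identity for a product of two gamma variables \citep[see][]{Gaunt}.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For independent standard Gaussian variables $u_1,u_2,v_1,v_2$, write
\[
u_1v_2-u_2v_1=\frac{(u_1+v_2)^2+(u_2-v_1)^2}{4}-\frac{(u_1-v_2)^2+(u_2+v_1)^2}{4}=:E_1-E_2 .
\]
The four variables in parentheses are independent $\mathcal N(0,2)$, so $E_1$ and $E_2$ are independent exponential variables of mean $1$. Thus $\P(\sqrt Y>x)=2\,\E[e^{-E_2-x}]=e^{-x}$ for $x\ge0$, and
\[
\varphi(\lambda):=\E[e^{-\lambda Y}]=\int_0^\infty e^{-x-\lambda x^2}dx,\qquad\lambda\ge0.
\]
Integrating the identity
\[
\frac{d}{dx}\Big[(2x+x^2-2\lambda x^3)e^{-x-\lambda x^2}\Big]=\big(2-(1+10\lambda)x^2+4\lambda^2x^4\big)e^{-x-\lambda x^2}
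\]
over $(0,\infty)$ gives $2\varphi+(1+10\lambda)\varphi'=-4\lambda^2\varphi''\le0$. So $(1+10\lambda)^{1/5}\varphi(\lambda)$ is nonincreasing, and $\varphi(\lambda)\le(1+10\lambda)^{-1/5}$. For $0<r<1$, Markov's inequality with $1+10\lambda=1/r$ yields
\[
\P(\bar Y\le2r)\le\big(e^{2r\lambda}\varphi(\lambda)\big)^m\le(re^{1-r})^{n/10}\le e^{-n(1-r)^2/20},
\]
where the last step uses $\log r\le-(1-r)-(1-r)^2/2$. Taking $1-r=\sqrt{20\log(1/\beta)/n}$ and concluding as in Theorem~\ref{thm:main} proves the first claim.

Suppose now that a constant $c>0$ is valid in place of $24$, and choose $D$ so that the corresponding condition \eqref{eq:sep} is an equality. With $L=\log(1/\beta)$, the Type II error is $\P(\bar Y<2-2\sqrt{cL/n})$. By the central limit theorem it tends to $\Phi(-\sqrt{cL/10})$ as $n\to\infty$, where $\Phi$ is the standard Gaussian distribution function. Hence $\log\Phi(-\sqrt{cL/10})\le-L$ for all $L>0$. The left side is equivalent to $-cL/20$ as $L\to\infty$, so $c\ge20$.
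\end{proof}

\end{document}
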